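# Minimax-Optimal Online Learning of Restless Bandits with Non-Stationary Transition Kernels and No Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a restless multi-armed bandit (RMAB) with $N$ heterogeneous arms and $M$ activations per slot. The system runs for $T$ slots and is never reset. Its transition kernels are unknown and may change in every slot, with unknown total variation $V$. Regret is measured against the true optimal policy, which knows all kernels in advance. Our only structural assumption is that each arm is irreducible and aperiodic when activated at random. For $M\le N/2$ proportional to $N$, we show that the minimax dynamic regret is
$$\tilde\Theta\big(T+N\sqrt T+NV^{1/3}T^{2/3}\big).$$
The linear term is the reward of about one arm, and it disappears if the learner has a single spare activation. When the drift per slot has a known bound, the spare is needed in only a vanishing fraction of the slots. With $\tilde O(\sqrt M)$ spare activations, the optimal sublinear rate is attained in polynomial time. Our main tool is a coupling that transfers any guarantee of a simulated optimistic model to the unknown real system, with no dependence on the joint mixing time or bias span.

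## 1 Introduction

In an RMAB [2], a decision maker (DM) controls $N$ Markov decision processes, called arms, and may activate at most $M$ of them in each slot. Passive arms also keep moving. The model is widely used for scheduling, maintenance and healthcare, where the kernels are seldom known and seldom constant.

Shisher, Tripathi, Chiang and Brinton [1] gave a learning algorithm for RMABs with drifting kernels. They prove a dynamic regret of $\sum_n\tilde O(V_n^{1/3}T^{2/3})$ when the variation budgets $V_n$ are known, give a weaker bound when they are not, and ask for lower bounds. Their guarantee, like the stationary one in [4], rests on two simplifications:

- All arms return to their initial states after every episode. A running network has no such reset, so one mistake can affect its whole future.
- Regret is measured in the Lagrangian relaxation. It does not compare the collected reward with that of the best feasible policy.

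Removing both is difficult because the budget can make a system of well-behaved arms behave badly. The joint process can be multichain or have exponential diameter [9], and then general regret bounds for reinforcement learning say nothing useful. We therefore ask:

> ***How close can a learner come to the true optimum of a non-stationary RMAB on one trajectory, under assumptions on single arms only?***

### 1.1 Outline and Summary of Contributions

The table gives the answer for fixed single-arm parameters and $M\le N/2$ proportional to $N$. Here $R=\sqrt T+V^{1/3}T^{2/3}$, and $V$ is unknown to the learner.

| Learner's budget | Computation | Upper bound | Lower bound |
|---|---|---|---|
| $M$ | exponential in $N$ | $\tilde O(NR+T)$ | $\Omega(NR+T)$ |
| $M+1$ | exponential in $N$ | $\tilde O(NR)$ | $\Omega(NR)$ |
| $M+\tilde O(\sqrt M)$ | polynomial | $\tilde O(NR)$ | $\Omega(NR)$ |
| $M$ | polynomial | $\tilde O(NR+T\sqrt N)$ | $\Omega(NR+T)$ |

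- **Algorithm Design.** The learner simulates an optimistic model, which we call the *shadow* system, and feeds real transitions into it. By overriding a small fraction of them, it makes the shadow at least as good as the model for any one chosen function of the whole trajectory (Lemmas 3 and 4). Overridden arms are steered back to their shadows (Lemma 5).
- **Dynamic Regret Analysis.** Theorem 2 gives the four upper bounds. Theorem 1 treats a known bound on the drift per slot, as in [1]. There, the regret and the number of slots that use the spare activation are both $\tilde O(NR)$. To our knowledge these results are new even for $V=0$.
- **Lower Bounds.** Theorem 3 shows that the first three rows are tight.
- **Wireless Scheduling Application.** Section 5 verifies our assumption for Age-of-Information scheduling over time-varying channels.

### 1.2 Related Works

**Learning without resets.** Akbarzadeh and Mahajan [6] bound the Bayesian regret against the Whittle index policy by $\tilde O(N^2\sqrt T)$, or $\tilde O(N^{1.5}\sqrt T)$ under a further condition. They assume indexability and a bound on the ergodicity coefficient of the joint chain. Xiong, Wang and Li [7] compete with a particular index policy. For changing kernels, Hung, Hsieh and Wang [5] obtain $\tilde O(N^2B^{1/4}T^{3/4})$ for a relaxed regret, where $B$ is the variation summed over arms. Wu, Zurek, Wang and Xie [8] assume a generative model and uniform mixing of all single-arm policies. For heterogeneous arms, their per-arm gap has an $O(1/\sqrt N)$ term that does not shrink with more data. Bounds for general or factored Markov decision processes [10, 11, 12] depend on the joint diameter or bias span.

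**Techniques we build on.** Letting real arms chase simulated ones is the Follow-the-Virtual-Advice idea of Hong, Xie, Chen and Wang [13]. Protecting a prefix of an ordering of the arms is the idea of the ID policy [14, 15]. These works assume known kernels, as does [20], which uses a condition similar to our Assumption 1. We also use optimistic extended models [10, 7] and pessimistic estimators [16]. Our random probes adapt those of Auer, Gajane and Ortner [17] and Wei and Luo [12]. Theorem 3(a) follows Besbes, Gur and Zeevi [18], and Theorem 3(b) is in the spirit of the examples of Khun [9]. The main new steps are the one-sided coupling, which allows a simulation to be followed under unknown and drifting kernels, and its use to repair many arms with one spare activation.

## 2 Online Problem Setting

Each arm $n\in[N]$ has a state space $\mathcal S$ of size $S$ and a known reward $r_n:\mathcal S\times\{0,1\}\to[0,1]$. In slot $t$, the DM observes $x_t\in\mathcal S^N$, chooses $a_t\in\{0,1\}^N$, and earns $r(x_t,a_t)=\sum_nr_n(x_{n,t},a_{n,t})$. The arms then move independently according to kernels $P_t=(P_{n,t})_{n}$. The sequence $P_1,\dots,P_T$ is fixed in advance and unknown.

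Let $|a|=\sum_na_n$ and $1\le M\le N$. Let $\mathrm{OPT}$ be the largest expected total reward, from $x_1$, of a causal policy that knows $P_1,\dots,P_T$ and satisfies $|a_t|\le M$ in every slot. The dynamic regret is
$$\mathrm{Reg}(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr(x_t,a_t).$$

### 2.1 The Transition Kernel Model

**Non-stationarity.** For distributions, $\|\cdot\|$ denotes total variation distance. For kernels, $\|P-P'\|$ is the largest such distance over all arms, states and actions. We put
$$V=\sum_{t<T}\|P_{t+1}-P_t\|,$$
and let $L$ be the number of nonzero terms. An interval is *$m$-calm* if any two of its kernels are within distance $m^{-1/2}$.

**Assumption 1.** The DM knows $\sigma\in(0,1)$, $\ell\in\mathbb N$ and $p>0$ such that, for every arm $n$, all entries of $Q_n^\ell$ are at least $p$, where
$$Q_n(s,s')=\min_t\big[\sigma P_{n,t}(s'|s,1)+(1-\sigma)P_{n,t}(s'|s,0)\big].$$

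For constant kernels, such $\ell$ and $p$ exist exactly when each arm is irreducible and aperiodic under random activation. We do not assume indexability, a global attractor, or mixing of any other policy.

### 2.2 Notation

Set
$$\tau=\ell/p,\qquad\Lambda=\lceil20\ln(4NST)\rceil,\qquad\beta=\lceil8\Lambda N/M\rceil,\qquad m_i=4^i\ell^2\quad(i\ge0).$$
The notation $\tilde O$ hides powers of $\Lambda$. Time is divided into *blocks* of $\ell$ slots. We assume that $T\ge\ell^2$ and that $\ell$ divides $T$. Otherwise the DM stays passive throughout, or in the last incomplete block, at a cost of at most $N\ell\sqrt T$.

Lipschitz constants refer to the Hamming distance $d$ on $\mathcal S^N$. We write $Pu(x,a)$ for the mean of $u$ at the next state. A $C$-Lipschitz function $u$ has range at most $NC$, and
$$|Pu-P'u|\le NC\,\|P-P'\|.\tag{1}$$

## 3 Online Learning with Known Variation Budget

Both of our policies are built from *learners*. A learner has a length $m\in\{m_0,m_1,\dots\}$ with $m\le4T$, and lives for at most $m$ slots. It acts in whole blocks and may be paused between them.

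### 3.1 Windows and Confidence Bounds

A learner stores some of the transitions in its own slots, deciding whether to store each before seeing it. Suppose it has $c$ stored transitions for $(n,s,a)$, with empirical distribution $\hat P_n(\cdot|s,a)$. Its radius is
$$\delta_n(s,a)=\min\big\{1,\,2\sqrt{S\Lambda/c}\big\}.$$
If $c=0$, the radius is $1$ and $\hat P_n(\cdot|s,a)$ is arbitrary. A distribution within this radius of $\hat P_n(\cdot|s,a)$ is *admissible* for $(n,s,a)$. The confidence set $\mathcal B$ consists of the kernels whose rows are all admissible.

The radii and $\mathcal B$ are updated lazily. After every $\sqrt m$ of its own slots, the learner updates them if some count satisfies $c\ge2\max\{1,c_{\rm old}\}$, where $c_{\rm old}$ is its value at the previous update.

**Lemma 1.**

(a) *With probability at least $1-2NSm\,e^{-\Lambda}$, the set $\mathcal B$ at all times contains every $P$ that is within $m^{-1/2}$ of the kernels of all the learner's past slots.*

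(b) *The learner acts under at most $\min\{\sqrt m,3NS\Lambda\}$ confidence sets. The radii in force, summed over its stored transitions, total at most $16NS\sqrt{\Lambda m}$.*

*Proof.* See Appendix A.1.

### 3.2 Optimistic Plans

When it is created, and after each update, the learner computes a *plan*. A plan consists of a rate $g\in[0,N]$ and a procedure for sampling a shadow trajectory:

1. Draw an ordering of the arms and an initial state $y_1\in\mathcal S^N$.
2. For $h=1,\dots,m$, draw a state $y'_h$ and an action $a_h$. Arms with $y'_{n,h}\ne y_{n,h}$ are said to *jump*. Then, for $n=1,\dots,N$, draw $y_{n,h+1}$ from a distribution $\nu_{n,h}$ that is admissible for $(n,y'_{n,h},a_{n,h})$.

The procedure must be defined after every prefix, including prefixes of probability zero. Probabilities under it are called *nominal*.

Given a price $C$ per jump, the net reward is $z_h=r(y'_h,a_h)-C\,d(y_h,y'_h)$. Given a number $\kappa\ge1$ of spare activations, we want the following for all $h\le m$:

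- **(G1)** For every $0\le j\le N$, the action $a_h$ activates at most $M+\kappa-1-\lfloor j/\beta\rfloor$ of the first $N-j$ arms.
- **(G2)** $\;z_1+\dots+z_h\ge hg-NC-C\sqrt{N\Lambda h}$.

The *exact planner* with price $C$ has $\kappa=1$. It solves
$$g+u(y)=\max_{y',\ |a|\le M,\ \nu}\Big[r(y',a)-C\,d(y,y')+\mathbb E_{Y\sim\nu}\,u(Y)\Big],\tag{2}$$
where $\nu$ ranges over products of distributions admissible at $(y',a)$. It orders the arms uniformly at random, starts at a maximizer of $u$, and always follows a maximizer in (2).

**Lemma 2.** *Equation (2) has a solution with $g\in[0,N]$ and $C$-Lipschitz $u$. For every $P\in\mathcal B$,*
$$r(x,a)+Pu(x,a)-u(x)\le g\qquad\text{for all }x\text{ and }|a|\le M.\tag{3}$$
*The nominal probability that (G1) or (G2) fails is at most $\eta:=m(N+3)e^{-\Lambda}$.*

*Proof.* See Appendix A.2.

### 3.3 Following a Plan under Unknown Kernels

We would like to use real transitions as shadow transitions. They have the wrong law, however, and small errors can accumulate until (G1) fails. The next lemma corrects the error in one chosen direction without knowing it. It applies to samples the shift of probability mass that extended value iteration [10] applies to models.

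**Lemma 3 (one-sided coupling).** *Let $\nu$ be a distribution on $\mathcal S$, let $f:\mathcal S\to\mathbb R$, and let $\varepsilon\in(0,1]$. There is a randomized map $X\mapsto Y$, depending only on $(\nu,f,\varepsilon)$, such that whenever the law of $X$ is within $\varepsilon$ of $\nu$,*
$$\mathbb Ef(Y)\le\nu f\qquad\text{and}\qquad\Pr(Y\ne X)\le2\varepsilon.$$

*Proof.* Assume $\min f=0$. Choose $c\ge0$ and $w:\mathcal S\to[0,1]$ such that $w=1$ where $f>c$, $w=0$ where $f<c$, and $\nu w=\varepsilon$. With probability $w(X)$, let $Y$ be a minimizer of $f$. Otherwise let $Y=X$.

The function $(1-w)f$ takes values in $[0,c]$, and $wf\ge cw$. Hence
$$\mathbb Ef(Y)=\mathbb E\big[((1-w)f)(X)\big]\le\nu\big((1-w)f\big)+c\varepsilon\le\nu f.$$
Also, $\Pr(Y\ne X)\le\mathbb Ew(X)\le2\varepsilon$. ∎

Each plan is given a *penalty* $\Phi$, a real function of the complete shadow trajectory, including the ordering. For a prefix $\omega$, let $\Phi(\omega)$ be the mean penalty when the sampling procedure is continued from $\omega$.

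We also fix a reserve $b<N$ that is a multiple of $\beta$. The last $b$ arms of the ordering stay passive, and the other arms are called *working*. A working arm is either *linked*, in which case its real and shadow states agree, or *loose*.

**Algorithm 1: One block of a learner**

1. If the plan is new, or the learner did not act in the preceding block, make all working arms loose.
2. Let $j\ge0$ be the least integer such that the number $q$ of loose arms among the first $N-b-j$ is at most $j+1$. Make the last $j$ working arms loose. Select $\min\{q,1+\lfloor j/\beta\rfloor\}$ of those $q$ arms for *repair*.
3. In each of the $\ell$ slots:
   - (a) Draw $(y',a)$ from the plan. Arms that jump become loose.
   - (b) If more than $M+\kappa-1-\lfloor(b+j)/\beta\rfloor$ linked arms have $a_n=1$, make the surplus loose.
   - (c) Linked arms play $a_n$. Arms under repair are activated independently with probability $\sigma$. All others are passive.
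   - (d) For $n=1,\dots,N$, extend the current prefix $\omega$ by the next shadow state $Y$ of arm $n$. If the arm is not linked, draw $Y$ from the plan's distribution $\nu$. If it is linked, store its real transition and apply Lemma 3 to its real next state $X$, with $f(s)=\Phi(\omega,s)$ and $\varepsilon=\min\{1,2\delta_n(y'_n,a_n)\}$. If $Y\ne X$, which we call an *override*, the arm becomes loose.
4. Link each arm under repair whose real and shadow states now agree.

By steps 2 and 3(b), at most $M+\kappa-b/\beta$ arms are ever active. Taking $b=\beta\kappa$ therefore respects the budget $M$. Step 3(b) does nothing while (G1) holds.

**Lemma 4 (transfer).** *Stop a plan just before the first of its slots in which $P_t\notin\mathcal B$. In the real system, $\Phi(\omega)$ is then a supermartingale as the prefix $\omega$ grows. Each stored transition with radius $\delta$ is overridden with conditional probability at most $4\delta$.*

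*Proof.* Reveal the real transitions of linked arms one at a time, in the order of step 3(d). A draw made by the plan itself preserves the conditional mean of $\Phi(\omega)$.

For a linked arm, $X$ has conditional law $P_{n,t}(\cdot|y'_n,a_n)$, and $f$ is already determined. This law and $\nu$ are both admissible, so they are within $\varepsilon$ of each other. Lemma 3 gives both claims. While the learner is paused, $\omega$ does not change. ∎

It remains to bound the cost of keeping real arms with their shadows. We count $N$ *breaks* each time step 1 applies, and one break each time a linked arm becomes loose in step 3.

**Lemma 5 (repair).** *With probability at least $1-e^{-\Lambda}$, the following hold after every block of a learner. Let $h$ be the number of its slots and $F$ the number of its breaks so far.*

(a) *At most $4\tau(F+\Lambda)$ of its slots belong to blocks with a repair.*

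(b) *Its real reward is at least its shadow reward $\sum r(y',a)$ minus $bh+9\beta\tau(F+\Lambda)$.*

*Proof.* See Appendix A.3.

Thus a break costs $\tilde O(\tau N/M)$, even when all arms break together and there is only one spare activation. The reason is (G1): setting $j$ arms aside frees $\lfloor j/\beta\rfloor$ further activations for repairs.

### 3.4 Regret Analysis

**Theorem 1.** *Suppose the DM knows a number $V\ge0$ with $\|P_{t+1}-P_t\|\le V/T$ for all $t$. Put $R=\sqrt T+V^{1/3}T^{2/3}$. There is a policy that never activates more than $M+1$ arms and satisfies*
$$\mathrm{Reg}(T)=\tilde O\Big(S\tau\frac NM\cdot NR\Big),\qquad\mathbb E\,\#\{t:|a_t|=M+1\}=\tilde O(S\tau\cdot NR).$$

*Proof Sketch.* Start a fresh learner every $m\approx\min\{T,(T/V)^{2/3}\}$ slots. Use the exact planner with price $\sqrt m$, and take $b=0$. At this price, jumps are no more frequent than our bound on overrides. Lemma 4 keeps the expected shadow reward near $\mathrm{OPT}$, and Lemma 5 bounds both the cost of repairs and the use of the spare. Appendix A.4 gives the full proof.

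For $V=o(T)$, the policy therefore approaches the true optimum while obeying the original budget in almost every slot.

## 4 Online Learning with Unknown Variation Budget

We now allow arbitrary changes, with $V$ and $L$ unknown. We first give a second planner, since (2) has exponential size and exact planning is hard in general [3].

### 4.1 A Polynomial-Time Planner

Let $\mathrm{LP}(\mathcal B,B)$ be the value of the following optimistic form of Whittle's relaxation. Its variables are distributions $\xi_n(s,a,s')$ whose two state marginals agree. Writing $\mu_n(s,a)=\sum_{s'}\xi_n(s,a,s')$, it maximizes $\sum_{n,s,a}\mu_n(s,a)r_n(s,a)$ subject to
$$\sum_{s'}\big|\xi_n(s,a,s')-\mu_n(s,a)\hat P_n(s'|s,a)\big|\le2\delta_n(s,a)\mu_n(s,a),\qquad\sum_{n,s}\mu_n(s,1)\le B.$$
We write $\mathrm{LP}(P,B)$ when $\hat P=P$ and all radii are zero. If $P\in\mathcal B$, then $\mathrm{LP}(\mathcal B,B)\ge\mathrm{LP}(P,B)$.

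The *LP planner* at an integer level $M'\ge M$ sets
$$\Delta=\lceil2\sqrt{M'\Lambda}\rceil+4\Lambda,\qquad\kappa=M'-M+2\Delta+1,\qquad g=\mathrm{LP}(\mathcal B,M').$$
It takes an optimal solution $\xi$ for the larger budget $M'+\Delta$, and orders the arms by increasing $\sum_s\mu_n(s,1)$. Its shadow arms are the independent stationary chains defined by the $\xi_n$, and they never jump. At a state of zero mass, an arm is passive and moves by $\hat P_n$.

**Lemma 6.** *Let $C\ge2\tau N/M$.*

(a) *For each $t$ and $B\ge M$, there is a $C$-Lipschitz $u$ with $r(x,a)+P_tu(x,a)-u(x)\le\mathrm{LP}(P_t,B)$ for all $x$ and $|a|\le B$.*

(b) *The LP planner has a penalty $\Phi\ge0$ that is at least $1$ whenever (G1) or (G2) fails. Every $\Phi(\omega)$ is computable with $\mathrm{poly}(N,S,m)$ operations. If $\mathcal B$ contains some $P_t$, the nominal mean of $\Phi$ is at most $\eta$.*

*Proof.* See Appendix A.5.

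### 4.2 Probes and Restarts

A long-running *main* learner is interrupted at random times by short, fresh learners called *probes*. A probe that earns much more than the main learner predicts reveals a change.

Spare activations complicate this test, since they can raise a probe's reward even when nothing has changed. We therefore tax them in the test and give the main learner a more generous planner. The tax enters only the test.

Let $C_1=9\beta\tau$, $C_0=9\tau C_1$ and $\rho=10^3NS\Lambda^3C_0$. Let $\kappa_0$ be the value of $\kappa$ for the LP planner at level $M$. The algorithm has two versions.

| | Exact version | LP version |
|---|---|---|
| Probes | price $C_0$ | level $M$, with $C=C_1$ |
| Main learner | price $C_1$ | level $M+\kappa_0$, with $C=C_1$ |
| Penalty | indicator that (G1) or (G2) fails | Lemma 6(b) |
| Tax in a slot | $C_1+1$ if more than $M$ arms are active | $\infty$ if more than $M+\kappa_0$ arms are active |

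**Algorithm 2: Stage with index $k$** (the first stage has $k=0$)

Create a main learner of length $m_k$. Let $U$ denote the smallest rate of its plans so far, and let $U_t$ be the value of $U$ during slot $t$. For each $i<k$, divide the next $m_k$ slots into consecutive *$i$-windows* of length $m_i$. In each block:

1. For each $i$-window that begins now, with probability $2^{i-k}$, create a probe of length $m_i$ for that window.
2. Discard every probe whose window has ended or whose current rate is below $U$.
3. Let the shortest remaining learner run Algorithm 1.
4. End the stage, and begin a new one with index $0$, if either test fires:
   - **Test 1:** the reward in this stage so far is below $\sum_t(U_t-b)-\rho\sqrt{m_k}$.
   - **Test 2:** an $i$-window with first slot $t$ has just ended, and its reward after tax exceeds $m_iU_t+\rho\sqrt{m_i}$.

If $m_k$ slots pass and no test fires, begin a stage with index $k+1$. All learners are discarded when their stage ends.

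### 4.3 Regret Analysis

From now on, let $R=\sqrt T+\min\{\sqrt{LT},\,V^{1/3}T^{2/3}\}$.

**Theorem 2.** *Under Assumption 1, and without knowing $V$ or $L$, both versions of Algorithm 2 satisfy*
$$\mathrm{Reg}(T)\le2bT+O\Big(\Lambda^6S\tau^2\frac NM\cdot NR\Big).$$
*Let $\kappa$ be the number of spare activations of the main learner. It equals $1$ in the exact version and is $O(\sqrt{M\Lambda}+\Lambda)$ in the LP version.*

- *With $b=0$, at most $M+\kappa$ arms are active in each slot.*
- *With $b=\beta\kappa$, at most $M$ arms are active in each slot. The term $2bT$ is then $\tilde O(TN/M)$ in the exact version and $\tilde O(TN/\sqrt M)$ in the LP version.*

*In each slot, the LP version solves $O(\Lambda)$ linear programs of size $\mathrm{poly}(N,S)$ and performs $\mathrm{poly}(N,S,T)$ further operations on real numbers.*

*Proof.* See Appendix A.6. If $\beta\kappa\ge N$, the bound for budget $M$ is met by staying passive.

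The next theorem shows that both terms are needed.

**Theorem 3.** *Let $S=4$, $\sigma=1/2$, $\ell=5$, $p=1/32$ and $T\ge2$.*

(a) *Fix $V,L\in[0,T]$. Every learner, even with unlimited activations, has $\mathrm{Reg}(T)=\Omega(MR)$ on some instance with variation at most $V$ and at most $L$ changes.*

(b) *If $N\ge2M$, every learner that activates at most $M$ arms per slot has $\mathrm{Reg}(T)\ge(T-1)/2$ on some instance with constant kernels.*

*Proof.* See Appendix A.7.

For $M\le N/2$ proportional to $N$, the minimax regret is therefore $\tilde\Theta(T+NR)$ with budget $M$, and $\tilde\Theta(NR)$ with any larger budget. Up to logarithms, one spare activation is as useful in the worst case as an unlimited number.

## 5 Wireless Scheduling Application

Consider the Age-of-Information model of [1], with ages capped at $S\ge2$. If source $n$ is scheduled in slot $t$, its age returns to $1$ with unknown probability $q_n(t)\ge q_0>0$. In all other cases its age grows by one, up to the cap. Rewards are arbitrary functions of age with values in $[0,1]$. Here
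$$V=\sum_{t<T}\max_n|q_n(t+1)-q_n(t)|.$$

Take $\sigma=1/S$. Under $Q_n$, an ageing step has weight at least $1-1/S$, and a return to age $1$ has weight at least $q_0/S$. From any age, we reach age $s$ by $S-s$ ageing steps, one return, and $s-1$ ageing steps. So Assumption 1 holds with $\ell=S$ and $p=q_0/(eS)$.

Theorem 2 then applies with $\tau=eS^2/q_0$. For fixed $S$, $q_0$ and $M/N$, a scheduler with one extra channel comes within $\tilde O(NR)$ of the best scheduler that knows all future success probabilities. With $\tilde O(\sqrt M)$ extra channels, it does so in polynomial time.

## 6 Conclusions and Future Work

We determined, up to logarithms, the minimax dynamic regret of restless bandits without resets, against the true optimal policy, when $M\le N/2$ is proportional to $N$.

Several gaps remain. We have not shown that the factor $S\tau^2N/M$ is necessary, and $\tau$ can be exponential in $S$ for some arms. Our measure $V$ takes a maximum over arms, so it does not benefit from most arms being stable. We have also not shown that polynomial-time learners need $\sqrt M$ spare activations.

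## A Appendix

We use two standard concentration facts.

**(H)** Let $X$ be a sum of $k$ martingale differences, each with conditional range at most $C$. Then $\mathbb Ee^{\theta X}\le e^{\theta^2kC^2/8}$ for all real $\theta$, and $\Pr(X>x)\le e^{-2x^2/(kC^2)}$ for $x\ge0$. If $u$ is $C$-Lipschitz and $Y$ has independent coordinates, then $u(Y)-\mathbb Eu(Y)$ is a sum of $N$ such differences.

**(C)** Let $X_i$ be adapted indicators with conditional means $\pi_i$. Each of the inequalities
$$\sum X_i\le2\sum\pi_i+\Lambda,\qquad\sum\pi_i\le2\sum X_i+2\Lambda$$
holds for all partial sums with probability at least $1-e^{-\Lambda}$. This is Ville's inequality for the supermartingales $\exp\sum(X_i-2\pi_i)$ and $\exp\sum(\pi_i/2-X_i)$.

### A.1 Proof of Lemma 1

(a) Fix $(n,s,a)$ and $c\le m$. Apply (H) to each subset of $\mathcal S$. Except with probability $2^Se^{-2S\Lambda}\le e^{-\Lambda}$, the empirical distribution of the first $c$ stored transitions is within $\sqrt{S\Lambda/c}$ of the average of their true rows. That average is within $m^{-1/2}\le\sqrt{S\Lambda/c}$ of the row of $P$. A union bound completes the proof.

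(b) Updates are at least $\sqrt m$ of the learner's slots apart. Each one doubles $\max\{1,c\}$ for one of the $2NS$ triples. This gives both bounds on the number of confidence sets.

The current count always satisfies $c<2\max\{1,c_{\rm old}\}+\sqrt m$. Once $c\ge2\sqrt m$, the radius in force is therefore at most $4\sqrt{S\Lambda/c}$. A triple with final count $c$ contributes at most $2\sqrt m+8\sqrt{S\Lambda c}$. The $2S$ counts of an arm sum to at most $m$, so by Cauchy–Schwarz each arm contributes at most $16S\sqrt{\Lambda m}$. ∎

### A.2 Proof of Lemma 2

The expectation in (2) is linear in each factor of $\nu$. We may thus restrict each factor to the vertices of its admissible polytope, which gives a finite Markov decision process.

Its $\alpha$-discounted value $v_\alpha$ is $C$-Lipschitz by the triangle inequality, and $0\le(1-\alpha)v_\alpha\le N$. Along a subsequence $\alpha\uparrow1$, both $(1-\alpha)\min v_\alpha$ and $v_\alpha-\min v_\alpha$ converge. Their limits $g$ and $u$ solve (2). Taking $y'=y$ and the rows of $P$ gives (3).

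For (G1), condition on the states and actions, which are nominally independent of the ordering. Fix $h$ and $j$, and enlarge the active set to a set of exactly $M$ arms. There is nothing to prove if $j<\beta$.

Otherwise, the number of these arms in the last $j$ positions is hypergeometric with mean $jM/N\ge8\Lambda$. The Chernoff bound applies to sampling without replacement [19]. It shows that this number is at least $jM/(2N)\ge j/\beta$, except with probability $e^{-\Lambda}$. Then (G1) holds for this $h$ and $j$.

For (G2), equation (2) gives
$$\sum_{i\le h}z_i=hg+u(y_1)-u(y_{h+1})+\sum_{i\le h}\big(u(y_{i+1})-\mathbb E[u(y_{i+1})\mid y_i]\big).\tag{4}$$
By (H), the last sum is at least $-C\sqrt{N\Lambda h}$, except with probability $e^{-2\Lambda}$. A union bound over $h$ and $j$ completes the proof. ∎

### A.3 Proof of Lemma 5

**The number of repairs is proportional to the number of loose arms.** In step 2 we have $q\le j+1$. Minimality of $j$ gives $q\ge j$. So $q+j\le2q$ working arms are loose after this step. Since $1+\lfloor j/\beta\rfloor\ge(j+1)/\beta$, at least $q/\beta$ arms are selected for repair.

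Let $A$ be the total number of selections. The number of pairs (slot, loose working arm) is then at most $\ell(2\beta A+F)$.

**At most $2F$ repairs succeed.** Step 2 loosens no further arm when step 1 has just applied. Otherwise, let the preceding block have value $j$ and $f$ breaks in step 3. The new value is at most $j+f$, because at most $q+f\le j+f+1$ of the first $N-b-j$ arms are loose. The last $j$ working arms are still loose, so step 2 loosens at most $f$ arms.

Hence arms are made loose at most $2F$ times in total. Each successful repair undoes one of these events.

**Each repair succeeds with probability at least $p$.** The real state of an arm under repair is not used until the block ends. Given the past, the real trajectories of these arms are independent of each other and of the shadow trajectory in the block. By Assumption 1, each ends in any specified state with probability at least $p$.

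Reveal the shadow trajectory first and then the repair outcomes one at a time. By (C), $pA\le4F+2\Lambda$ at all times, with probability at least $1-e^{-\Lambda}$. Thus $\ell A\le4\tau(F+\Lambda)$, which proves (a).

Linked arms earn exactly their shadow rewards. Every other arm loses at most $1$ per slot. The total loss is at most $bh+\ell(2\beta A+F)\le bh+9\beta\tau(F+\Lambda)$, which proves (b). ∎

### A.4 Proof of Theorem 1

Let $m$ be the largest $m_i\le\min\{T,(T/V)^{2/3}\}$. If there is none, then $T\le\ell R$ and the DM can stay passive. Otherwise $T/\sqrt m\le2R$.

Divide time into windows of length $m$, the last possibly shorter. There are at most $2T/m$ windows, and each is $m$-calm. In each window run a fresh learner with the exact planner, $C=\sqrt m$ and $b=0$. Use the penalty
$$\Phi=Z_m+D\cdot\mathbf 1\{\text{(G1) fails}\},\qquad Z_h=\sum_{i\le h}(g-z_i)+u(y_1)-u(y_{h+1}),\qquad D=e^{\Lambda/2}.$$

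By (4), $Z_h$ is a nominal martingale from every prefix. Since $y_1$ maximizes $u$,
$$Z_h\ge\sum_{i\le h}(g-z_i)\ge-Nm.$$

Call a plan *valid* if its set $\mathcal B$ contains all kernels of its window. Validity is determined when the plan is made. Let $H$ be the number of slots played under a valid plan. Lemmas 2 and 4, with optional stopping, give
$$\mathbb EZ_H+D\Pr\big(\text{(G1) fails by step }H\big)\le D\eta.$$
So (G1) fails with probability at most $\eta+Nm/D$, and $\mathbb E\sum_{i\le H}(g-z_i)\le D\eta$.

At most $T$ plans are played. Except with probability $(4NST)^{-6}$, all of the following hold:

- Every plan is valid, by Lemma 1(a), and satisfies (G1) while it is played.
- Every learner satisfies the conclusions of Lemma 5.
- Every learner has at most $128NS\sqrt{\Lambda m}+\Lambda$ overrides, by Lemma 1(b), Lemma 4 and (C).

All random totals below are at most $(4NST)^3$ in absolute value, so the exceptional event changes their expectations by $O(1)$.

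Let $g_t$ and $z_t$ be the rate and net reward in slot $t$. Summing over plans gives
$$\mathbb E\sum_t(g_t-z_t)=O(1).\tag{5}$$
Since $g_t\ge0$ and $r\le N$, the expected number of jumps is $O(NT/\sqrt m)$. Step 1 causes at most $N\sqrt m$ breaks per window. Adding the overrides, the expected total of $F+\Lambda$ over all learners is $O(NS\Lambda T/\sqrt m)$.

Let $O_w$ be the optimal expected reward in window $w$ under budget $M$, maximized over initial states. Then $\mathrm{OPT}\le\sum_wO_w$. Summing (3) over the window shows that every valid plan satisfies $O_w\le|w|g+N\sqrt m$. By (5), the expected shadow reward is at least $\mathrm{OPT}-O(NT/\sqrt m)$.

Lemma 5(b) now gives the regret bound. Linked arms use at most $M$ activations, so the spare is used only in blocks with a repair. Lemma 5(a) gives the second bound. ∎

### A.5 Proof of Lemma 6

**Duality.** Let $\lambda\ge0$ be an optimal multiplier for the budget constraint in $\mathrm{LP}(\mathcal B,B)$, where $B\ge M$. Then
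$$\mathrm{LP}(\mathcal B,B)=\lambda B+\sum_ng_n,$$
where $g_n$ is the largest mean of $r_n(s,a)-\lambda a$ under the constraints of arm $n$ alone. An optimal $\xi_n$ attains $g_n$. Staying passive is feasible, so $0\le g_n\le1$. As the program's value is at most $N$, we get $\lambda\le N/M$.

The program for arm $n$ is the stationary-distribution program of a finite Markov decision process. Its actions are pairs $(a,\nu)$ with $\nu$ a vertex of the admissible polytope. Its dual provides $u_n:\mathcal S\to\mathbb R$ such that
$$r_n(s,a)-\lambda a+\nu u_n-u_n(s)\le g_n\qquad\text{for all }s,a\text{ and admissible }\nu.\tag{6}$$
Averaging under $\xi_n$ shows that equality holds when $\mu_n(s,a)>0$ and $\nu=\xi_n(s,a,\cdot)/\mu_n(s,a)$.

Suppose $P_t\in\mathcal B$. Under the fixed kernel $P_t$ and random activation, the expected time to reach $s'$ from $s$ is at most $\tau$. By (6), $u_n$ gains at most $1+\lambda$ per step in expectation. Hence
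$$u_n(s')-u_n(s)\le(1+\lambda)\tau\le C,$$
and $u=\sum_nu_n$ is $C$-Lipschitz. Taking $\mathcal B=\{P_t\}$ and summing (6) over $n$ proves (a).

**The penalty.** Now let $B=M'+\Delta$ and $\theta=\Delta/(2B)$. The choice of $\Delta$ gives $\Delta^2\ge4B\Lambda$. Let $X$ be a sum of independent indicators with mean at most $B$. Since $e^{\pm\theta}-1\le\pm\theta+\theta^2$,
$$\mathbb E\exp\big(\pm\theta(X-\mathbb EX)-\theta\Delta\big)\le e^{\theta^2B-\theta\Delta}\le e^{-\Lambda}.\tag{7}$$

Let $X_{h,j}$ count the active shadow arms among the first $N-j$ at step $h$, and let $\bar X_j$ be its nominal mean. Put
$$W_h=\sum_{i\le h}\Big(r(y_i,a_i)-\lambda|a_i|-\sum_ng_n\Big),\qquad\chi_h=C\sqrt{N\Lambda h}.$$
Define
$$\Phi=\sum_{h=1}^m\Big[\sum_{j=0}^Ne^{\theta(X_{h,j}-\bar X_j-\Delta)}+e^{\theta(\bar X_0-X_{h,0}-\Delta)}+e^{-4\Lambda(W_h+NC+\chi_h)/\chi_h}\Big].$$

Suppose $\mathcal B$ contains some $P_t$. By equality in (6), $W_h$ nominally equals $u(y_1)-u(y_{h+1})$ plus $Nh$ martingale differences of range at most $C$. By (H) and (7), each of the $m(N+3)$ terms of $\Phi$ has nominal mean at most $e^{-\Lambda}$.

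Next suppose $\Phi<1$, so that every exponent is negative. The ordering gives $\bar X_j\le B(1-j/N)\le B-j/\beta$. Hence $X_{h,j}\le M'+2\Delta-j/\beta$, which implies (G1).

If $\lambda>0$, complementary slackness gives $\bar X_0=B$, so $|a_i|\ge M'$ for all $i$. Whether or not $\lambda>0$, weak duality therefore gives
$$\sum_{i\le h}r(y_i,a_i)\ge W_h+h\Big(\lambda M'+\sum_ng_n\Big)\ge W_h+hg.$$
As $W_h\ge-NC-\chi_h$, this is (G2).

Finally, each term of $\Phi$ is a product over arms, and each factor is multiplicative along one Markov chain. Its mean given any prefix is computed by a backward recursion for each arm. ∎

### A.6 Proof of Theorem 2

The budget claims follow from Algorithm 1, and the running time from Lemma 6. We prove the regret bound in six steps.

**Step 1: Benchmarks.** In the exact version, let $G_i(P)$, for $i\in\{0,1\}$, be the least $g$ for which (3) holds with some $C_i$-Lipschitz $u$. In the LP version, let $G_0(P)=\mathrm{LP}(P,M)$ and $G_1(P)=\mathrm{LP}(P,M+\kappa_0)$. For every true kernel $P$, Lemmas 2 and 6 give the following.

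- (i) If $P\in\mathcal B$, a probe's rate is at least $G_0(P)$, and the main learner's rate is at least $G_1(P)$.
- (ii) Some $C_0$-Lipschitz $u$ satisfies $r+Pu-u\le G_0(P)$ for all $|a|\le M$.
- (iii) Some $C_1$-Lipschitz $u_P$ satisfies $r-\mathrm{tax}+Pu_P-u_P\le G_1(P)$ for every action the algorithm can take.

For (iii) in the exact version, note that making one of $M+1$ active arms passive changes $r+Pu_P$ by at most $C_1+1$.

Partition $[T]$ greedily into maximal intervals $I$ that are $|I|$-calm, and call them *pieces*. For $t\in I$, let $\bar g_t=G_0(P_I)$, where $P_I$ is the first kernel of $I$. Every piece but the last satisfies
$$\sum_{t\in I,\ t<T}\|P_{t+1}-P_t\|>\frac1{2\sqrt{|I|}}.\tag{8}$$

If $f$ disjoint intervals satisfy (8), then $f\le L$, and convexity gives $V\ge f^{3/2}/(2\sqrt T)$. So the number of pieces is at most
$$K=1+\min\{L,(2V)^{2/3}T^{1/3}\},\qquad\text{where }\sqrt{KT}=O(R).$$
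Summing (ii) over each piece, and using (1) and Cauchy–Schwarz,
$$\mathrm{OPT}\le\sum_t\bar g_t+2NC_0\sqrt{KT}.\tag{9}$$

Put $\epsilon_t=\bar g_t-b-U_t$ and $\theta_i=3\rho/\sqrt{m_i}$. Call an $i$-window *critical* if it lies inside one piece and $\epsilon_t\ge\theta_i$ at its first slot. This is determined before the coin for its probe is tossed.

**Step 2: The good event.** Let $\mathcal E$ be the event that all of the following hold.

- (E1) Every learner satisfies the conclusions of Lemmas 1(a) and 5.
- (E2) Every plan satisfies (G1) and (G2) for as long as the kernels of its slots lie in its set $\mathcal B$.
- (E3) Every learner has at most $128NS\sqrt{\Lambda m}+\Lambda$ overrides in such slots.
- (E4) For every true kernel $P$ and interval $I$, we have $\sum_{t\in I}\big(u_P(x_{t+1})-P_tu_P(x_t,a_t)\big)\le C_1\sqrt{N\Lambda|I|}$.
- (E5) In a stage of index $k$, and for $i\le i'\le k$, each $i'$-window receives at most $3\Lambda2^{i'-i}$ probes of length $m_i$. Here the whole stage counts as a $k$-window.
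- (E6) In a stage of index $k$, if $\Lambda2^{k-i}$ critical $i$-windows have begun, at least one of them has received a probe of length $m_i$.

Each instance of (E2) fails with probability at most $\eta$. This follows from Lemma 4 and Ville's inequality, since $\Phi(\omega)\ge1$ once the prefix contains a violation.

Each instance of (E3)–(E6) fails with probability at most $e^{-\Lambda}$:

- For (E3), use Lemma 1(b), Lemma 4 and (C).
- For (E4), use (H).
- For (E5), use (C) with total mean at most $4^{i'-i}2^{i-k}\le2^{i'-i}$.
- For (E6), use $(1-2^{i-k})^{\Lambda2^{k-i}}\le e^{-\Lambda}$.

There are at most $3T^2$ learners, and at most $T$ plans are played. A union bound gives $\Pr(\mathcal E^c)\le1/(NT)$. So $\mathcal E^c$ adds at most $1$ to the regret, and we assume $\mathcal E$ from now on.

**Step 3: The reward of a learner.** Consider a learner of length $m$ whose lifetime so far is $m$-calm. Suppose it has acted in $h$ slots and has been resumed $J$ times. By (E1), its confidence sets contain the kernels of all its slots.

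Sum (G2) over its plans. By Lemma 1(b) and Cauchy–Schwarz, its net shadow reward is at least $\sum g_t-3NS\Lambda C\sqrt m$. By (G1) and (E3), its breaks other than jumps number at most
$$N(\sqrt m+J)+128NS\sqrt{\Lambda m}+\Lambda.$$

By Lemma 5, its real reward is at least its shadow reward minus $bh+C(F+\Lambda)$. For a probe this also holds after tax. Indeed, $C_1+4\tau(C_1+1)\le C_0$ in the exact version, and a probe is never taxed in the LP version. The net reward already pays $C$ for each jump. Hence the learner's reward, after tax if it is a probe, is at least
$$\sum(g_t-b)-140NS\Lambda C_0(\sqrt m+J),\tag{10}$$
where the sum is over its own slots.

A learner is resumed only when the probe that acted just before it has been discarded. So each probe accounts for at most one resumption. By (E5), the total of $\sqrt m+J$ over the learners of length at most $m_{i'}$ in an $i'$-window is at most $7\Lambda^2\sqrt{m_{i'}}$. Therefore
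$$\text{their error terms in (10) sum to at most }\rho\sqrt{m_{i'}}.\tag{11}$$

**Step 4: Restarts are rare.** Suppose the elapsed part of a stage of index $k$ is $m_k$-calm. The acting learner always has $g_t\ge U_t$, so Test 1 does not fire, by (10) and (11).

Let $P$ be the first kernel of the stage. By (i), $U_t\ge G_1(P)$ throughout. By (iii), (1) and (E4), the taxed reward of a completed $i$-window is at most
$$m_iG_1(P)+NC_1\frac{m_i}{\sqrt{m_k}}+NC_1+C_1\sqrt{N\Lambda m_i}\le m_iG_1(P)+\rho\sqrt{m_i}.$$
So Test 2 does not fire either.

Call the time from one stage of index $0$ to the next an *epoch*. No test can fire at index $0$, because $\rho>N\ell$. An epoch that ends with a test firing at index $k$ thus has length at least $m_k/4$, and it is not $m_k$-calm. It therefore satisfies (8).

So there are at most $K$ epochs and $K\Lambda$ stages. Within an epoch, $\sqrt{m_k}$ doubles from stage to stage. Cauchy–Schwarz gives
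$$\sum_{\text{stages}}\sqrt{m_k}\le4\sqrt{KT}+\ell\le5\sqrt{KT}.\tag{12}$$
Test 1 has not fired before the last block of a stage, and one block loses at most $N\ell\le\rho$. Hence
$$\sum_tr(x_t,a_t)\ge\sum_t(U_t-b)-10\rho\sqrt{KT}.\tag{13}$$

**Step 5: Probes detect improvements.** Suppose a critical $i$-window inside a piece $I$ receives a probe of length $m_i$. Every probe of length at most $m_i$ in this window has $P_I$ in its confidence sets. By (i), its rate is at least $\bar g_t>U_t$, so it is not discarded early.

Only these probes act in the window, and $U$ stays constant. If the window is completed, then by (10) and (11) its taxed reward is at least
$$m_i(\bar g_t-b)-\rho\sqrt{m_i}\ge m_iU_t+2\rho\sqrt{m_i},$$
and Test 2 fires. Thus the stage ends no later than the window does. By (E6), at most $\Lambda2^{k-i}$ critical $i$-windows begin in a stage of index $k$.

**Step 6: Summing the gaps.** Fix a stage of index $k$. Let $X$ range over the nonempty intersections of its played slots with pieces.

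On each $X$, the gap $\epsilon_t$ is nondecreasing. The slots of $X$ with $\epsilon_t\ge\theta_i$ therefore form an interval. Critical $i$-windows cover all of this interval except at most $\min\{|X|,2m_i\}\le\sqrt{2m_i|X|}$ slots. So, for $i<k$,
$$\#\{t:\epsilon_t\ge\theta_i\}\le\Lambda2^{k-i}m_i+\sum_X\sqrt{2m_i|X|}.$$

Since $\epsilon_t\le N<\theta_0$ and $\theta_{i-1}=2\theta_i$,
$$\epsilon_t\le2\theta_k+\sum_{i<k}2\theta_i\,\mathbf 1\{\epsilon_t\ge\theta_i\}.$$
Using $k\le\Lambda$, the sum of $\epsilon_t$ over the stage is at most
$$6\rho(1+\Lambda^2)\sqrt{m_k}+9\rho\Lambda\sum_X\sqrt{|X|}.$$

Over all stages there are at most $2K\Lambda$ sets $X$. By (12) and Cauchy–Schwarz, $\sum_t\epsilon_t=O(\rho\Lambda^2\sqrt{KT})$. Together with (9) and (13), this gives
$$\mathrm{Reg}(T)\le2bT+O(\rho\Lambda^2R).$$
Finally, $\rho=O(\Lambda^4S\tau^2N^2/M)$. ∎

### A.7 Proof of Theorem 3

(a) Let
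$$m=\min\big\{T,\ \lceil\max\{T/L,(T/V)^{2/3}\}\rceil\big\},\qquad\varepsilon=\frac1{8\sqrt m},$$
where division by zero gives $\infty$. Divide time into windows of length $m$, and call two of the four states good. Arms $1,\dots,M$ earn $1$ in good states. All other rewards are zero, and the remaining arms move uniformly at random.

For each arm $n\le M$ and window $w$, draw an independent uniform sign $\zeta_{n,w}$. The next state is good with probability $1/2$ if the arm is passive, and $1/2+\varepsilon\zeta_{n,w}$ if it is active. It is uniform within its class.

All entries of $Q_n$ are at least $7/32$, so Assumption 1 holds. There are at most $\lceil T/m\rceil-1\le L$ changes, each of size at most $2\varepsilon$. Their total is at most $V$.

The optimal policy activates exactly the arms with positive sign. Each different decision for one of the first $M$ arms, before slot $T$, loses $\varepsilon$ in expectation.

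Flipping one sign changes the law of the observations by a Kullback–Leibler divergence of at most $16m\varepsilon^2=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over the signs, each decision is therefore wrong with probability at least $1/4$. Some choice of signs thus gives
$$\mathrm{Reg}(T)\ge M(T-1)\varepsilon/4=\Omega(MR).$$

(b) Use $2M$ arms with the deterministic transitions below. Any further arms earn nothing and move uniformly at random.

| State | Reward | Next state if active | Next state if passive |
|---|---|---|---|
| down | 0 | handshake | down |
| handshake | 0 | fresh | down |
| fresh | 1 | due | due |
| due | 1 | fresh | down |

Under random activation, an arm is down after two slots with probability at least $1/4$. From down, it is in any specified state after three slots with probability at least $1/8$. So Assumption 1 holds.

In instance A, arms $1,3,\dots,M+1$ start due and the other $M$ arms start fresh. Instance B has the same initial labels and rewards, but the labels "fresh" and "due" exchange roles in the kernels of arms 1 and 2. In both instances, activating the due arms in every slot gives $\mathrm{OPT}=2MT$.

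The learner's first action has the same law in A and B, and it cannot include all of the arms $1,\dots,M+1$. In one of the two instances, therefore, some arm is down in slot 2 with probability at least $1/2$.

After that, the $2M$ arms never again all earn reward in the same slot. Suppose otherwise, and let $t+1\ge3$ be the first such slot. In slot $t$ no arm is down, so some arm is in handshake. Every arm that is not fresh must be activated in slot $t$, so at least $M$ arms are fresh. These arms and the arm in handshake were all activated in slot $t-1$. That requires $M+1$ activations, a contradiction.

Hence the learner loses at least $T-1$ with probability at least $1/2$. ∎
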